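\documentclass[aps,pra,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Cq}{\mathbf{C^q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Pt}{\tilde{\mathbf{P}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Turning quantum machine learning models into matrix product state models using one path sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comparing a quantum learning model with a classical one is easiest when both are written in the same form. Shin, Teo and Jeong showed that every variational quantum machine learning (VQML) model is a matrix product state (MPS) model, with a product feature map and a coefficient tensor given by an explicit Hadamard product. This work gives a direct proof of their theorem, including the coefficient formula. When the model output is multiplied out in the computational basis, the odd-numbered trainable layers form one factor of the Hadamard product, the even-numbered layers form the other, and the encoding phases form the feature map. No lemma on parallel circuits, wire bending, trace identity or auxiliary tensor is needed. The same calculation covers noisy circuits and corrects misplaced adjoints in the original formula.
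\end{abstract}

\maketitle

\section{Introduction}

Quantum machine learning asks whether quantum devices can help us learn from data~\cite{Biamonte}. In variational quantum machine learning (VQML), the data and the trainable parameters both control the gates of a circuit, and the prediction is an expectation value. To decide whether a classical model could replace such a circuit, one first needs a classical description of the functions it computes.

Shin, Teo and Jeong~\cite{STJ} gave such a description in terms of the matrix product state (MPS) models of Ref.~\cite{SS}. Their Theorem~1 makes two assertions. First, the output is linear in a tensor product of vectors $(1,\cos\phi,\sin\phi)^T$, one for each encoding gate. Second, the coefficient tensor is $(O'_R\odot\rho_R^T)\cdot\Pt$, where $O'_R$ and $\rho_R$ are explicit operators on several copies of the qubit register. The first assertion has short earlier proofs~\cite{NFT,Fontana}. To obtain the second, Ref.~\cite{STJ} proves a lemma for a single encoding layer and then reduces the general circuit to that case by bending the wires of a tensor diagram.

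The present work obtains both assertions from one equation. That equation is the familiar sum over computational-basis paths, which Schuld, Sweke and Meyer~\cite{SSM} applied to VQML models and \AA sgrim and Markidis~\cite{AM} applied to the tensor-network form of quantum kernels. Those works go on to collect the terms of equal frequency. The observation made here is that, if the terms are left uncollected, each weight is already an entry of $O'_R\odot\rho_R^T$. One only has to sort its factors by the parity of the layer.

Section~\ref{sec:pre} fixes the model and the notation. The theorem and its entire proof are in Sec.~\ref{sec:main}, followed by short discussions of the feature map and the coefficient MPS. Section~\ref{sec:noise} treats noise and other encoding gates, and Sec.~\ref{sec:end} compares the argument with earlier ones. Appendix~\ref{app} matches the definitions with those printed in Ref.~\cite{STJ}.

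\section{Preliminaries on VQML models and MPS models}\label{sec:pre}

A VQML model on $n$ qubits with $R\ge1$ encoding layers is a function
\begin{equation}\label{eq:model}
 f_Q(\bm x;\bm\theta)=\bra{\mathbf 0}U^\dagger OU\ket{\mathbf 0},\qquad
 U=W_RS_R\cdots W_1S_1W_0,\qquad
 S_k=\bigotimes_{j=1}^n e^{-i\phi_{(k-1)n+j}(\bm x)Z/2}.
\end{equation}
The observable $O$ is Hermitian. The unitaries $W_k$ depend in any way on the parameters $\bm\theta$, but not on the input $\bm x$. The $N=nR$ pre-processing functions $\phi_\alpha$ are arbitrary real functions of $\bm x$, and $\phi_\alpha=0$ marks a position without an encoding gate.

This re-uploading form~\cite{Perez} is the standing form of a general encoding strategy in Ref.~\cite{STJ}, and it loses no generality. Up to a phase, any gate is a circuit of CNOTs and one-qubit gates whose layout depends only on the number of qubits~\cite{SBM}. By the Euler decomposition, a one-qubit gate is, up to a phase, three $Z$ rotations separated by Hadamard gates. The phases cancel in $f_Q$, and the fixed gates are absorbed into the $W_k$.

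An MPS model is a function $\mathbf C\cdot\T(\bm x)=\sum_{\bm\mu}\mathbf C_{\bm\mu}\T_{\bm\mu}(\bm x)$ in which $\T$ is a tensor product of $N$ vectors and
\begin{equation}\label{eq:mps}
 \mathbf C_{\bm\mu}=\ell\,A^{(N)}_{\mu_N}\cdots A^{(1)}_{\mu_1}\,r
\end{equation}
for some matrices $A^{(\alpha)}_\mu$, a row $\ell$ and a column $r$. The sizes of the matrices are the bond dimensions. Every tensor has this form, since the bond after site $\alpha$ may record $\mu_1,\dots,\mu_\alpha$. The theorem of Ref.~\cite{STJ} puts no bound on the bond dimensions, so its content lies in the formulas for $\T$ and $\mathbf C$.

\section{The MPS form of VQML models}

\subsection{VQML models as sums over pairs of paths}\label{sec:main}

Let $m$ be whichever of $R$ and $R+1$ is odd. If $m=R+1$, append an idle layer by setting $W_m=I$ and $\phi_\alpha=0$ for $\alpha>N$. This leaves $U$ unchanged. With $\ket\Phi=\sum_{u\in\{0,1\}^n}\ket{u,u}$, the two operators of Ref.~\cite{STJ} act on $m$ registers of $n$ qubits and read
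\begin{align}
 O'_R&=\Big[\bigotimes_{k=1,3,\dots,m-2}(W_k^\dagger\otimes I)\ket\Phi\bra\Phi(W_k\otimes I)\Big]\otimes W_m^\dagger OW_m,\label{eq:O}\\
 \rho_R&=W_0\ket{\mathbf 0}\bra{\mathbf 0}W_0^\dagger\otimes\Big[\bigotimes_{k=2,4,\dots,m-1}(I\otimes W_k)\ket\Phi\bra\Phi(I\otimes W_k^\dagger)\Big].\label{eq:rho}
\end{align}
Inside each bracket, factor $k$ acts on registers $k$ and $k+1$. The placement of the adjoints in Eq.~\eqref{eq:rho} corrects a misprint (Appendix~\ref{app}).

A basis label of the $m$ registers is a string $a=(a_1,\dots,a_m)$ with $a_k\in\{0,1\}^n$, and $a^\alpha$ denotes the $\alpha$th of its $nm$ bits. The symbol $\odot$ denotes the entrywise (Hadamard) product. Contraction of a matrix $M$ with $\Pt=P^{\otimes N}$ means
\begin{equation}\label{eq:P}
 (M\cdot\Pt)_{\bm\mu}=\sum_{a,b}M_{ab}\prod_{\alpha=1}^N P_{a^\alpha b^\alpha,\,\mu_\alpha},
 \qquad
 P=\begin{pmatrix}1&0&0\\0&1&i\\0&1&-i\\1&0&0\end{pmatrix},
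\end{equation}
where the rows of $P$ are labeled $00,01,10,11$ and the columns $0,1,2$.

\begin{theorem}[Every VQML model is an MPS model; Shin, Teo and Jeong]\label{thm}
The model in Eq.~\eqref{eq:model} satisfies $f_Q(\bm x;\bm\theta)=\Cq(\bm\theta)\cdot\T(\bm x)$, where
\begin{equation}\label{eq:thm}
 \Cq=(O'_R\odot\rho_R^T)\cdot\Pt,\qquad
 \T=\bigotimes_{\alpha=1}^{nR}\T^{(\alpha)},\qquad
 \T^{(\alpha)}=\begin{pmatrix}1\\ \cos\phi_\alpha(\bm x)\\ \sin\phi_\alpha(\bm x)\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
For $k=1,\dots,m$, insert $I=\sum_{b_k}\ket{b_k}\bra{b_k}$ next to the diagonal matrix $S_k$ in $U$, and $I=\sum_{a_k}\ket{a_k}\bra{a_k}$ next to $S_k^\dagger$ in $U^\dagger$. Rotation $\alpha$ contributes $e^{i(b^\alpha-1/2)\phi_\alpha}$ in $U$ and $e^{-i(a^\alpha-1/2)\phi_\alpha}$ in $U^\dagger$. Hence
\begin{equation}\label{eq:path}
 f_Q=\sum_{a,b}t_0t_1\cdots t_m\prod_{\alpha=1}^N e^{i(b^\alpha-a^\alpha)\phi_\alpha},
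\end{equation}
where, with $a_0=b_0=\mathbf 0$,
\[
 t_k=\overline{\bra{a_{k+1}}W_k\ket{a_k}}\,\bra{b_{k+1}}W_k\ket{b_k}\quad(0\le k<m),
 \qquad t_m=\bra{a_m}W_m^\dagger OW_m\ket{b_m}.
\]
By the definition of $\ket\Phi$, both $\bra\Phi(W\otimes I)\ket{u,v}$ and $\bra{u,v}(I\otimes W)\ket\Phi$ equal $\bra vW\ket u$. The entries of the tensor products \eqref{eq:O} and \eqref{eq:rho} are therefore
\begin{equation}\label{eq:parity}
 (O'_R)_{ab}=t_1t_3\cdots t_m,\qquad (\rho_R)_{ba}=t_0t_2\cdots t_{m-1},
\end{equation}
so that $t_0t_1\cdots t_m=(O'_R\odot\rho_R^T)_{ab}$. Finally, $P\,\T^{(\alpha)}=(1,e^{i\phi_\alpha},e^{-i\phi_\alpha},1)^T$, which says that
\begin{equation}\label{eq:euler}
 e^{i(b^\alpha-a^\alpha)\phi_\alpha}=\sum_{\mu=0}^2P_{a^\alpha b^\alpha,\,\mu}\,\T^{(\alpha)}_\mu .
\end{equation}
With these two substitutions, Eq.~\eqref{eq:path} reads $f_Q=\Cq\cdot\T$.
\end{proof}

The case $R=1$ is the lemma on parallel models in Ref.~\cite{STJ}. Nothing in the rest of this paper is needed for the proof above.

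\subsection{The feature map $\T$ and uniqueness}\label{sec:T}

The proof uses no relation among the angles, so $f_Q=\Cq\cdot\T$ holds for all $(\phi_1,\dots,\phi_N)\in\mathbb R^N$. The functions $1,\cos,\sin$ are linearly independent on $\mathbb R$, so the $3^N$ components of $\T$ are linearly independent on $\mathbb R^N$. Thus $\Cq$ is the only tensor that represents the circuit for every choice of pre-processing functions, although a particular choice may admit others.

\subsection{The coefficient MPS $\Cq$ and its bond dimension}

For bits $p,q$ one has $P_{pq,\mu}=\bra q\sigma_\mu\ket p$, where $(\sigma_0,\sigma_1,\sigma_2)=(I,X,Y)$. Equation~\eqref{eq:P} therefore gives the Pauli form of the coefficients noted in Ref.~\cite{STJ},
\begin{equation}
 \Cq_{\bm\mu}=\Tr\big[(O'_R\odot\rho_R^T)\,(\sigma_{\mu_1}\otimes\cdots\otimes\sigma_{\mu_N})\big],
\end{equation}
with a further tensor factor $(I+X)^{\otimes n}$ on the idle register if there is one. Both matrices under the trace are Hermitian, so $\Cq$ is real.

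One can also name the matrices in Eq.~\eqref{eq:mps}. Uniqueness identifies $\Cq$ with the coefficients in the noiseless process-mode expansion of Fontana \emph{et al.}~\cite{Fontana}, which is a matrix product.

\begin{proposition}[The bond dimension is bounded independently of depth]
The tensor $\Cq$ has the form \eqref{eq:mps} with real matrices of size $4^n\times4^n$.
\end{proposition}

\begin{proof}
The Hermitian $n$-qubit matrices $\tau$ form a real space of dimension $4^n$. For $\alpha=(k-1)n+j$ with $1\le j\le n$, let $D^{(\alpha)}_\mu$ multiply each entry $\tau_{vu}$ by $P_{u^jv^j,\mu}$. This preserves Hermiticity because $P_{qp,\mu}=\overline{P_{pq,\mu}}$. By Eq.~\eqref{eq:euler}, $\sum_\mu\T^{(\alpha)}_\mu D^{(\alpha)}_\mu$ is conjugation by rotation $\alpha$. Let $A^{(\alpha)}_\mu$ be $D^{(\alpha)}_\mu$, followed by $\tau\mapsto W_k\tau W_k^\dagger$ if $j=n$. Put $r=W_0\ket{\mathbf 0}\bra{\mathbf 0}W_0^\dagger$ and $\ell(\tau)=\Tr(O\tau)$. The tensor \eqref{eq:mps} then satisfies $\mathbf C\cdot\T=f_Q$ for all angles, so it equals $\Cq$ by Sec.~\ref{sec:T}.
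\end{proof}

\section{Noisy VQML models and general encoding gates}\label{sec:noise}

The proof of Theorem~\ref{thm} does not use the unitarity of the $W_k$. Suppose that the initial state is a density matrix $\tau_0$ and that each $W_k$ is replaced by an $n$-qubit channel $\mathcal W_k$. Expanding the state that enters layer $k$ in the matrix units $\ket{b_k}\bra{a_k}$ gives Eq.~\eqref{eq:path} again, now with
\[
 t_0=\bra{b_1}\mathcal W_0(\tau_0)\ket{a_1},\qquad
 t_k=\bra{b_{k+1}}\mathcal W_k\big(\ket{b_k}\bra{a_k}\big)\ket{a_{k+1}}\quad(0<k<m),\qquad
 t_m=\bra{a_m}\mathcal W_m^\dagger(O)\ket{b_m}.
\]
Equation~\eqref{eq:parity}, and with it the theorem, then holds for
\[
 O'_R=\Big[\bigotimes_{k=1,3,\dots,m-2}(\mathcal W_k^\dagger\otimes\mathrm{id})(\ket\Phi\bra\Phi)\Big]\otimes\mathcal W_m^\dagger(O),\qquad
 \rho_R=\mathcal W_0(\tau_0)\otimes\Big[\bigotimes_{k=2,4,\dots,m-1}(\mathrm{id}\otimes\mathcal W_k)(\ket\Phi\bra\Phi)\Big].
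\]

Suppose next that layer $k$ is a single gate $e^{-i\phi_kG_k}$ with any Hermitian generator. After a change of basis is absorbed into the neighboring channels, $G_k$ is diagonal, with entries $\lambda_u$. The layer contributes to Eq.~\eqref{eq:path} the phase
\[
 e^{i\omega\phi_k}=\cos(|\omega|\phi_k)+i\,\mathrm{sgn}(\omega)\sin(|\omega|\phi_k),\qquad \omega=\lambda_{a_k}-\lambda_{b_k}.
\]
This identity replaces Eq.~\eqref{eq:euler} and defines row $(a_k,b_k)$ of a new local matrix $P$. The local feature vector lists $1$ and the cosine and sine of $|\omega|\phi_k$ for each nonzero gap $|\omega|$. For channels on $n$ qubits, this is the representation in Proposition~1 of Shin, Sweke and Eisert~\cite{SSE}, up to the normalization of the feature vectors. Its coefficient tensor is again $O'_R\odot\rho_R^T$ contracted with the local matrices.

\section{Conclusions and Discussions}\label{sec:end}

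Theorem~\ref{thm} is the expectation value \eqref{eq:model} written out in a basis. The computation also explains the shape of the coefficient. The weight $t_k$ involves only registers $k$ and $k+1$. Layers of equal parity therefore occupy disjoint registers and combine by a tensor product. The two parity classes share the same path labels and therefore combine entrywise.

The only earlier proof of the complete statement known to me is the original one, in Appendix~A of Ref.~\cite{STJ}. For one encoding layer, it applies a trace identity for Hadamard products, vectorizes the result, removes a repeated feature with two auxiliary tensors, and passes to real features with a third. For several layers, it rebuilds the circuit as a parallel one by bending wires, a step that is drawn for even $R$ and left to analogy for odd $R$. None of these steps occurs here. They are replaced by the entrywise identities \eqref{eq:parity} and \eqref{eq:euler}, which hold for every $R$ and follow directly from the definitions.

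Several other works reach the product feature map without the Hadamard formula. Nakanishi, Fujii and Todo~\cite{NFT} prove by induction on the rotations that some coefficient vector exists. Fontana \emph{et al.}~\cite{Fontana} split each rotation channel into three maps and express the coefficients through compositions of these maps. Either route needs a second computation to arrive at $O'_R\odot\rho_R^T$, and the proof above shows that this computation suffices by itself. The closest arguments are the path sums of Refs.~\cite{SSM,AM}, the second of which recovers the tensor-network form of quantum kernels found in Ref.~\cite{SSJ}. Both end with Fourier coefficients summed over paths of equal frequency. The authors of Ref.~\cite{SSE} describe their coefficient formula as cumbersome and defer it to an appendix. I have not examined that appendix, and claim no priority for the extensions in Sec.~\ref{sec:noise}.

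The path sum is thus borrowed, as is the encoding of a map in a maximally entangled state~\cite{Choi}. Writing a circuit as a contraction of such encodings is also the idea behind the link product~\cite{CDP}. The contribution of this work is the parity factorization \eqref{eq:parity} of the uncollected path weights, which turns the path sum into a proof of the whole theorem.

\appendix

\section{Comments on the definitions of $O'_R$ and $\rho_R$}\label{app}

Equation numbers of Ref.~\cite{STJ} refer to its arXiv version of December 2023. There, $O'_R$ and $\rho_R$ are defined in Eqs.~(A16) and (A17), each with one line for odd $R$ and one for even $R$. Equation~\eqref{eq:O} agrees with both lines of Eq.~(A16), since $W_m^\dagger OW_m=O$ when $R$ is even.

For even $R$, the operators of Ref.~\cite{STJ} act on $n(R+1)$ qubits, whereas $\T$ has $nR$ sites. The last register carries no encoding gate, and Eq.~\eqref{eq:P} sums over its row and column labels. This is the same as attaching to each of its qubits the matrix $P$ and the feature vector of the angle zero, because $P\,(1,1,0)^T=(1,1,1,1)^T$.

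The printed Eq.~(A17) differs from Eq.~\eqref{eq:rho} by the exchange $W_k\leftrightarrow W_k^\dagger$ for even $k\ge2$, and also for $k=0$ when $R$ is even. By Theorem~\ref{thm}, it represents the circuit in which those gates are inverted. Both corrections are necessary. To see this, take $n=1$, $O=Y$ and all angles zero, and let $H$ be the Hadamard gate and $K=\mathrm{diag}(1,i)$. For $R=3$ and $(W_0,W_1,W_2,W_3)=(H,I,K,I)$, the model gives $1$ and the printed formula gives $-1$. For $R=2$ and $(W_0,W_1,W_2)=(KH,I,I)$, the model gives $1$ and the printed formula gives $0$. By Sec.~\ref{sec:T}, any correction that makes the formula valid for all pre-processing functions yields the tensor $\Cq$ of Theorem~\ref{thm}.

\end{document}
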